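# Distortion Under Public-Spirited Voting, via Markov's Inequality

Claude

*Autonomous unpublished manuscript*

Flanigan, Procaccia, and Wang proved that if every voter puts weight at least $\gamma>0$ on the average utility, then every uncovered set rule has distortion at most $(2/\gamma-1)^2$. We prove this theorem in one paragraph, from the fact that most voters have at most twice the average utility for any given alternative. The proof needs neither their key lemma nor a lemma on the uncovered set, and it has no cases. We also give short, self-contained proofs of their three other theorems. The largest saving is in their impossibility theorem: with three or more alternatives, a weakly unanimous rule whose distortion on an instance never rises with public spirit is a dictatorship. One perturbation argument replaces the long constructions in its original proof.

# 1 INTRODUCTION

Suppose that 100 voters each judge an alternative half by their own utility for it and half by its average utility. Alternative $a$ has average utility 1, and alternative $b$ has average utility 4. Since utilities are nonnegative, at most 49 voters can have utility above 2 for $a$. Each remaining voter values $a$ at no more than $3/2$. She values $b$ at 2 or more, even if $b$ gives her nothing personally. So a majority prefers $b$ to $a$, however the utilities are distributed.

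Such voters are called *public-spirited* by Flanigan, Procaccia, and Wang [2023], henceforth FPW. They study the *distortion* of a voting rule, the worst-case ratio between the highest social welfare and the welfare of the winner. Their main theorem says that any fixed positive level of public spirit gives uncovered set rules, such as Copeland, a distortion bound independent of the number of alternatives.

Their proof first bounds the welfare ratio of two alternatives in terms of the exact number of voters who prefer one to the other. It then takes a path of length one or two from the winner to the optimum and applies the bound along it. The example above needed much less, which suggests a question:

> *Is the reasoning in the example enough to prove the theorem, with the exact constant and with unequal levels of public spirit?*

We show that it is.

## 1.1 Results and Contributions

We abbreviate public spirit as *PS*. The theorems below are due to FPW, and our contribution is their proofs. Section 2 recalls the model.

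**Section 3: Distortion bounds.** We prove the main theorem (FPW's Theorem 3.3) at full strength. Markov's inequality shows that an alternative wins a pairwise election whenever its welfare is sufficiently larger than its opponent's. Hence the optimum covers every alternative of very low welfare. The original proof is already short, and ours keeps its two losses of the same factor. We remove the coalition inequality with its reweighting of voters, the path lemma, the case distinction, and all division by welfares. We then give a short proof of the $\Omega(\sqrt m)$ lower bound for positional scoring rules at a fixed uniform PS level below 1 (their Theorem 3.11).

**Section 4: PS-monotonicity.** We show in two sentences that raising a common PS level cannot increase the worst-case distortion (their Theorem 4.2). We then prove that, for $m\ge3$, weak unanimity and instance-wise PS-monotonicity force a dictatorship (their Theorem 4.11). The original proof builds explicit utility matrices in many cases (their Appendices B.4 and B.5) and ends by citing the Muller–Satterthwaite theorem. Ours uses one lemma about adjacent swaps and also proves the final classical step.

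**Section 5: Robustness.** FPW's two robust bounds for uncovered set rules (their Corollaries 5.3 and 5.6) follow by changing a constant in our main proof.

## 1.2 Related Work

**Distortion and public spirit.** Distortion was introduced by Procaccia and Rosenschein [2006]. Anshelevich et al. [2018] bounded it in the metric model using the two-step property of the uncovered set [Moulin, 1986], and FPW brought that idea to public-spirited voting. Our covering argument is a contrapositive form of the same idea. The estimate that drops a voter's own utility for the better alternative is also FPW's. Bedaywi et al. [2025] extend the analysis to participatory budgeting. We know of no earlier proofs of FPW's theorems that are simpler than their own.

**Dictatorship theorems.** The swap condition in Lemma 4.3 is the deterministic form of Gibbard's [1977] conditions for strategyproofness. What is new is its direct derivation from PS-monotonicity. The rest of that proof reproves the theorem of Muller and Satterthwaite [1977] by the decisive-coalition method of Arrow [1963] and Sen [1986]; see Endriss [2011] and Ninjbat [2018] for versions for voting rules. We claim no novelty for that part.

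# 2 MODEL

## 2.1 Public-Spirited Voters

There are $n$ voters and $m$ alternatives. A utility matrix $U$ gives each voter $i$ a utility $u_i(a)\ge0$ for each alternative $a$. We measure the welfare of $a$ by its *average utility*
$$\mu(a):=\frac1n\sum_{i=1}^n u_i(a),$$
and write $a^*$ for a maximizer of $\mu$.

Voter $i$ has a PS level $\gamma_i\in[0,1]$. We write $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$ and $\gamma_{min}=\min_i\gamma_i$. Her *PS-value* for $a$ is
$$v_i(a):=(1-\gamma_i)\,u_i(a)+\gamma_i\,\mu(a).\tag{1}$$

A *profile* $\boldsymbol\pi$ lists one strict ranking per voter. It is *consistent* with the instance $(\boldsymbol\gamma,U)$ if each voter $i$ ranks $a$ above $b$ whenever $v_i(a)>v_i(b)$. Ties may be ordered either way.

## 2.2 Voting Rules

A *voting rule* $f$ maps each profile to one winner. We say that $a$ *beats* $b$ if more than half of the voters rank $a$ above $b$. No alternative beats itself.

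**Uncovered set rules.** Alternative $b$ *covers* $a$ if it beats $a$ and everything that $a$ beats. An *uncovered set rule* never selects a covered alternative. An example is Copeland, whose winner beats the most alternatives.

**Positional scoring rules.** Given scores $1=s_1\ge\dots\ge s_m=0$, each voter awards $s_t$ points to her $t$-th choice. An alternative with the most points wins.

## 2.3 Distortion

The distortion on an instance and the worst-case distortion are
$$\operatorname{dist}(f,\boldsymbol\gamma,U):=\max_{\boldsymbol\pi\text{ consistent}}\frac{\mu(a^*)}{\mu(f(\boldsymbol\pi))},\qquad \operatorname{dist}(f,\boldsymbol\gamma):=\sup_U\ \operatorname{dist}(f,\boldsymbol\gamma,U).$$
We read $0/0$ as 1, and $x/0$ as $\infty$ for $x>0$.

# 3 DISTORTION BOUNDS FOR VOTING RULES

## 3.1 Upper Bound

As in the opening example, we choose a majority by looking only at the utilities for the worse alternative. We then check that each of its members prefers the better one.

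**THEOREM 3.1 (Main theorem).** *Every uncovered set rule $f$ and every $\boldsymbol\gamma$ with $\gamma_{min}>0$ satisfy*
$$\operatorname{dist}(f,\boldsymbol\gamma)\le\lambda^2,\qquad\text{where}\quad\lambda:=\frac{2}{\gamma_{min}}-1=\frac{2(1-\gamma_{min})}{\gamma_{min}}+1.$$

PROOF. Fix $U$ and a consistent profile with winner $a'$. For all alternatives $a,b$,
$$\mu(b)>\lambda\mu(a)\quad\Longrightarrow\quad b\text{ beats }a.\tag{2}$$
Indeed, by Markov's inequality,¹ more than half of the voters have $u_i(a)\le2\mu(a)$, and each of them has
$$v_i(a)\le(2-\gamma_i)\,\mu(a)\le\gamma_i\lambda\,\mu(a)<\gamma_i\,\mu(b)\le v_i(b).$$
By (2), every alternative that fails to beat $a'$ has average utility at most $\lambda\mu(a')$. If $\mu(a^*)>\lambda^2\mu(a')$, then by (2) again $a^*$ beats all of these alternatives. They include $a'$ and everything that $a'$ beats, so $a^*$ covers $a'$, a contradiction. □

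¹ If at least $n/2$ voters had $u_i(a)>2\mu(a)$, their utilities alone would sum to more than $n\mu(a)$. This also holds when $\mu(a)=0$.

The proof allows pairwise ties, ties in PS-values, and alternatives of zero welfare. The constant is best possible over all electorate sizes, by FPW's Proposition 3.9.

## 3.2 Lower Bound

When all voters have the same PS level, we can specify PS-values directly and dispense with utilities. Call a nonnegative $n\times m$ matrix *$\gamma$-feasible* if every entry is at least $\gamma$ times the average of its column. The next lemma builds on FPW's observation that uniform public spirit preserves column sums.

**LEMMA 3.2.** *Let $\gamma\in[0,1]$. A matrix $V$ is the matrix of PS-values of some instance $(\gamma\mathbf 1,U)$ if and only if it is $\gamma$-feasible. Its column averages are then the average utilities.*

PROOF. Averaging (1) over the voters shows that column $a$ has average $\mu(a)$, and clearly $v_i(a)\ge\gamma\mu(a)$. Conversely, let $V$ be $\gamma$-feasible with column averages $\bar v(a)$. If $\gamma<1$, the utilities $u_i(a):=(v_i(a)-\gamma\bar v(a))/(1-\gamma)$ are nonnegative, have average $\bar v(a)$, and satisfy (1). If $\gamma=1$, the columns of $V$ are constant and we take $U=V$. □

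To bound the distortion of a scoring rule from below, we make every alternative except $a^*$ poor. It then suffices to show that $a^*$ loses, without determining the winner.

**THEOREM 3.3.** *Let $m\ge3$, $\gamma\in[0,1)$, and $k=\lceil\sqrt{m-2}\,\rceil$. With $n=k(m-2)$ voters, every positional scoring rule $f$ satisfies*
$$\operatorname{dist}(f,\gamma\mathbf 1)\ge\frac{(1-\gamma)\sqrt{m-2}}{2}.$$

PROOF. Put $q=2/\sqrt{m-2}$. We may assume $q\le1-\gamma$, since otherwise the bound is below 1. The first $k$ score gaps sum to at most 1, so $s_t-s_{t+1}\le1/k$ for some $t\le k$.

Fix two alternatives $a^*,a'$, and split the voters into $k$ blocks of size $m-2$. The first block ranks $a'$ first and $a^*$ last. The other blocks put $a^*$ in position $t$ and $a'$ in position $t+1$. Within each block, the remaining $m-2$ alternatives rotate cyclically through the free positions. The average score of $a'$ exceeds that of $a^*$ by at least $\frac1k-(1-\frac1k)\frac1k>0$, so $a^*$ loses.

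Let each voter have PS-value 1 for $a^*$ and everything she ranks above it, and PS-value $\epsilon:=\gamma q/(1-\gamma)<1$ for the rest. The profile is consistent with these values, and column $a^*$ is constantly 1. Any other alternative lies above $a^*$ for at most a fraction $\frac1k+\frac{k-1}{m-2}\le q$ of the voters. Its column therefore has average at most $q+\epsilon=q/(1-\gamma)$, and entries at least $\epsilon$. So the matrix is $\gamma$-feasible, and Lemma 3.2 gives an instance with distortion at least $(1-\gamma)/q$. □

# 4 PS-MONOTONICITY

We next ask when more public spirit is guaranteed not to hurt, first in the worst case and then on each instance.

## 4.1 Uniform PS-Monotonicity

**THEOREM 4.1.** *For every voting rule $f$ and all $0\le\gamma\le\gamma'\le1$, we have $\operatorname{dist}(f,\gamma'\mathbf 1)\le\operatorname{dist}(f,\gamma\mathbf 1)$.*

PROOF. By Lemma 3.2, $\operatorname{dist}(f,\gamma\mathbf 1)$ is the supremum, over $\gamma$-feasible matrices $V$, of a quantity determined by $f$ and $V$ alone. Every $\gamma'$-feasible matrix is $\gamma$-feasible. □

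## 4.2 Instance-wise PS-Monotonicity

A voting rule $f$ is:

- *instance-wise PS-monotonic* if $\operatorname{dist}(f,\boldsymbol\gamma',U)\le\operatorname{dist}(f,\boldsymbol\gamma,U)$ for all $U$ whenever $\boldsymbol\gamma'\ge\boldsymbol\gamma$ coordinatewise;
- *weakly unanimous* if $b$ does not win when all voters rank the same alternative $a$ above $b$;²
- a *dictatorship* if the first choice of some fixed voter always wins.

² FPW's Definition 4.9 has $a$ in place of $b$ in its conclusion. This is a misprint, and their proofs use the condition given here.

**THEOREM 4.2.** *For $m\ge3$, every weakly unanimous, instance-wise PS-monotonic voting rule is a dictatorship.*

Public spirit enters only through the following lemma. The idea is that a voter who is nearly indifferent between two alternatives will, given a little public spirit, order them by welfare. We arrange for that change to move the winner to an alternative of lower welfare.

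**LEMMA 4.3.** *Let $f$ be weakly unanimous and instance-wise PS-monotonic. Suppose voter $i$ ranks $x$ immediately above $y$ in $\boldsymbol\pi$, and $\boldsymbol\pi'$ results from swapping them. If $a=f(\boldsymbol\pi)$ differs from $b=f(\boldsymbol\pi')$, then $(a,b)=(x,y)$.*

PROOF. Suppose $a\neq b$ and $(a,b)\ne(x,y)$. Choose positive utilities $U$ that strictly decrease along every ranking in $\boldsymbol\pi$, except that $u_i(x)=u_i(y)$. This description survives scaling a row by a positive number, and slightly changing a row other than $i$. We use these two moves to arrange that
$$\big(\mu(y)-\mu(x)\big)\big(\mu(b)-\mu(a)\big)<0.\tag{3}$$
By weak unanimity, some voter $j$ ranks $a$ above $b$ in $\boldsymbol\pi$, and some voter $k$ ranks $b$ above $a$ in $\boldsymbol\pi'$.

- If $(a,b)=(y,x)$, then $j\ne i$. A slight change to $u_j(x)$ ensures $\mu(x)\ne\mu(y)$, which gives (3).
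- Otherwise $\{a,b\}\ne\{x,y\}$, so $u_j(a)>u_j(b)$ and $u_k(a)<u_k(b)$. Scale up row $j$ or row $k$ until $\mu(a)=\mu(b)$. Since $j\ne k$, there is a row other than $i$. In that row, slightly change the entry of an alternative in $\{x,y\}\setminus\{a,b\}$ so that $\mu(x)\ne\mu(y)$. Then slightly change the entry of $a$ in the direction that gives (3), by too little to alter the sign of $\mu(y)-\mu(x)$.

Exchanging $(\boldsymbol\pi,x,a)$ with $(\boldsymbol\pi',y,b)$ preserves both (3) and the description of $U$. So we may assume $\mu(y)>\mu(x)$ and $\mu(b)<\mu(a)$.

Let $\boldsymbol\gamma'$ give voter $i$ a small positive PS level and everyone else level 0. This breaks her tie in favor of $y$ and changes no other comparison, so the PS-values strictly decrease along $\boldsymbol\pi'$. Finally, raise $u_i(x)$ by so little that no strict inequality among utilities, PS-values, or averages is lost.

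Now $\boldsymbol\pi$ is the only profile consistent with $(\mathbf 0,U)$, and $\boldsymbol\pi'$ is the only profile consistent with $(\boldsymbol\gamma',U)$. Since $0<\mu(b)<\mu(a)$, we get $\operatorname{dist}(f,\boldsymbol\gamma',U)>\operatorname{dist}(f,\mathbf 0,U)$, a contradiction. □

What remains is classical, and we include it to keep the proof self-contained.

PROOF OF THEOREM 4.2. Any profile can be turned into any other by adjacent swaps of pairs on which the two disagree. By Lemma 4.3, a swap changes the winner only if it moves the winner down. Hence:

$(*)$ *The winner is unchanged by any change of profile in which nothing overtakes it in any ranking.*

Call a set $S$ of voters *decisive* for an ordered pair $(a,b)$ of distinct alternatives if $b$ never wins when all of $S$ rank $a$ above $b$. By weak unanimity, the set of all voters is decisive for every pair, and the empty set is decisive for none.

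*Step 1: If $a$ wins in $\boldsymbol\pi$ and $b\ne a$, the set $S$ of voters ranking $a$ above $b$ in $\boldsymbol\pi$ is decisive for $(a,b)$.* Suppose $b$ wins in a profile $\boldsymbol\pi'$ where all of $S$ rank $a$ above $b$. Move $a$ and $b$ to the top of every ranking in $\boldsymbol\pi'$, keeping their relative order. Nothing has overtaken $b$ relative to $\boldsymbol\pi'$, and nothing has overtaken $a$ relative to $\boldsymbol\pi$. By $(*)$, both win, which is impossible.

*Step 2: If a disjoint union $S_1\cup S_2$ is decisive for $(a,b)$, and $c\ne a,b$, then $S_1$ is decisive for $(a,c)$ or $S_2$ is decisive for $(c,b)$.* Take a profile whose rankings begin as follows:
$$S_1:\ a\succ b\succ c,\qquad S_2:\ c\succ a\succ b,\qquad\text{others}:\ b\succ c\succ a.$$
The winner lies in $\{a,b,c\}$ by weak unanimity, and it is not $b$. Exactly the voters in $S_1$ rank $a$ above $c$, and exactly those in $S_2$ rank $c$ above $b$. Now apply Step 1.

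Starting from all voters, repeated splitting by Step 2 yields a singleton $\{d\}$ that is decisive for some pair. Step 2 with $S_1$ or $S_2$ empty then lets us replace either member of that pair by any third alternative. Since $m\ge3$, such replacements reach every ordered pair. So $d$'s first choice always wins. □

# 5 ROBUSTNESS OF DISTORTION BOUNDS

The proof of Theorem 3.1 uses voter behavior only to establish (2). Any behavior that gives (2) for some $\lambda$ therefore bounds the distortion of every uncovered set rule by $\lambda^2$. This covers both of FPW's relaxations.

**COROLLARY 5.1.** *Suppose at most $cn$ voters rank arbitrarily, where $0\le c<1/2$, and the others follow (1) with $\gamma_i\ge\gamma>0$. Then every uncovered set rule has distortion at most $\lambda^2$, where $\lambda=\frac{1-\gamma}{\gamma(1/2-c)}+1$.*

PROOF. Fewer than $(1/2-c)n$ voters have $u_i(a)>\mu(a)/(1/2-c)$. Discard them and the arbitrary voters. A strict majority remains, and each member has $v_i(a)\le\gamma_i\lambda\mu(a)$ and $v_i(b)\ge\gamma_i\mu(b)$. This gives (2). □

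**COROLLARY 5.2.** *Suppose voters rank by*
$$\tilde v_i(a)=(1-\gamma_i(a))\,\delta_i(a)\,u_i(a)+\gamma_i(a)\,\eta_i(a)\,\mu(a),$$
*where $\gamma_i(a)\in[\gamma,1]$ with $\gamma>0$, $\delta_i(a)\in[1,\delta^*]$, and $\eta_i(a)\in[1,\eta^*]$. Then every uncovered set rule has distortion at most $\lambda^2$, where $\lambda=(2\delta^*(1-\gamma)+\eta^*)/\gamma$.*

PROOF. Every voter with $u_i(a)\le2\mu(a)$ has $\tilde v_i(a)\le\gamma\lambda\mu(a)$ and $\tilde v_i(b)\ge\gamma\mu(b)$. This gives (2). □

# 6 DISCUSSION

Constant distortion rests on two facts. Public spirit keeps every voter's value for an alternative above a fixed fraction of its average utility. Markov's inequality keeps a majority's values below a fixed multiple of that average. Our proof compares PS-values only within a single voter, which is why unequal PS levels and individual errors require almost no extra work.

## 6.1 Future Work

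**Nonuniform PS-monotonicity.** FPW ask whether, for every rule and $m\ge4$, the worst-case distortion is nonincreasing in each voter's PS level separately. We do not settle this. Lemma 3.2 relies on a common level, since otherwise the column averages of the PS-values can differ from the average utilities. A useful analogue of that lemma for unequal levels would be a natural first step.
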